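# Secure Identification over the Poisson Wiretap Channel under Pointwise Secrecy: Capacity and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure randomized identification over the discrete-time Poisson wiretap channel (DTPWC) is known to reach the Shannon capacity of the main channel when the secrecy capacity is positive. The secrecy criteria behind this result average over the eavesdropper's observation. We replace them by *pointwise secrecy*, or pure differential privacy: every possible observation must have the same probability under any two identities, up to a factor $e^{\epsilon}$.

For every memoryless DTPWC with positive gains and dark currents, under peak and average power constraints, we prove that the secure identification capacity is unchanged. When it is positive, $\epsilon$ can decay exponentially with the blocklength, but no faster. Two further limits apply. If the eavesdropper's gain is at least the legitimate one, two-level signaling fails whatever her dark current is. If the gains are equal and her dark current is the larger one, the secure *transmission* capacity strictly decreases.

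For finite alphabets, we characterize the eavesdropper channels for which the identification dichotomy carries over to pointwise secrecy for every main channel. We also determine the capacity whenever the input or the legitimate output is binary.

## I. Introduction

In molecular communication (MC), a transmitter controls the intensity at which molecules are released, and a receiver counts those that arrive. The standard memoryless model is the discrete-time Poisson channel (DTPC). Many MC tasks are triggered by events, so the receiver only has to decide whether one particular event has occurred. This is the identification problem of Ahlswede and Dueck [2]. With randomized identification (RI), the number of identities is doubly exponential in the blocklength, and the optimal rate is the Shannon capacity. This holds for finite channels [2], [3] and for the DTPC [1], [4].

Ahlswede and Zhang [5] added an eavesdropper and found a dichotomy. The secure identification capacity equals the capacity of the main channel if the secrecy capacity is positive, and is zero otherwise. Versions for compound and quantum channels appear in [6]. Labidi, Gholamian, Zhao, Deppe and Boche [1] give the dichotomy for the degraded DTPWC, and they argue that in-body applications call for strong or semantic secrecy instead of weak secrecy.

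We ask how much further the secrecy guarantee of [1] can be strengthened. Even semantic secrecy permits rare observations that reveal the event almost with certainty. We therefore require that *no* observation change the probability of any identity by more than a factor $e^{\pm\epsilon}$, whatever the prior. This is pure differential privacy [7] of the map from the identity to the eavesdropper's observation.

The closest earlier results control the eavesdropper's output in Rényi divergence or in the supremum norm, by making it approximate a prescribed distribution. They include the Rényi resolvability of Yu and Tan [8], the code smoothing of Pathegama and Barg [9], and the flatness factor of Ling, Luzzi, Belfiore and Stehlé [10]. In the supremum norm, this approach needs a substantial advantage for the legitimate receiver. Consider binary symmetric channels with crossover probabilities $p_B<p_E\le 1/2$. Smoothing to the uniform distribution takes rate $\ln 2+\ln(1-p_E)$ [9], so for $p_B=0.1$ it needs $p_E>0.277$. Our construction works for every $p_E\in(p_B,1/2]$. It also works for the DTPWC, whose likelihood ratios are unbounded. To our knowledge, the exact threshold for pointwise secrecy was not known in either case.

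The construction starts from a wiretap code and adds a *mask*, which is an input distribution used with tiny probability regardless of the message. Mixing in a fixed distribution is a folklore way to turn approximate into pure differential privacy. The difficulty here is that the sender cannot choose the eavesdropper's output. The mask must pass through her channel and still dominate every revealing observation. We achieve this by carrying out the exponential tilt of a Chernoff bound at the channel *input*.

We also use three known ideas: high-probability soft covering [11], the concatenation of [12], and the fact that a random tensor has small overlap with product vectors, as in [13].

*Outline:* Section II gives the models and results. Section III develops the masking construction and two converse tools. Sections IV and V prove the results for the DTPWC, and Section VI those for finite alphabets. Section VII concludes.

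## II. System Models and Main Results

Logarithms are natural. A wiretap channel $(W,V)$ consists of memoryless channels from Alice to Bob and from Alice to Eve. They have input alphabet $\mathcal X$ and countable output alphabets $\mathcal Y$ and $\mathcal Z$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $QV^n$ | Output measure induced by an input measure $Q$ |
| $\lVert\nu\rVert$ | Total mass of $\lvert\nu\rvert$ |
| $v_z=V(z\mid\cdot)$ | Column of $V$, viewed as a function of the input |
| $C(W)$, $C_S(W,V)$ | Shannon and secrecy capacity under the input constraints |
| $a^+$ | $\max\{a,0\}$ |

We call $V$ *less noisy* than $W$ if $I(U;Y)\le I(U;Z)$ for every Markov chain $U-X-(Y,Z)$ with finite $U$.

**Definition 1.** An $(n,N,\lambda_1,\lambda_2)$ RI code with *pointwise leakage* $\epsilon$, where $\lambda_1+\lambda_2<1$, is a family $\{(Q_i,\mathcal D_i)\}_{i=1}^N$. Each $Q_i$ is a distribution on the admissible input sequences, $\mathcal D_i\subset\mathcal Y^n$, and for all $i\ne j$,

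$$Q_iW^n(\mathcal D_i^c)\le\lambda_1,\qquad Q_jW^n(\mathcal D_i)\le\lambda_2,$$

$$Q_iV^n(z^n)\le e^{\epsilon}\,Q_jV^n(z^n)\quad\text{for every } z^n\in\mathcal Z^n. \tag{1}$$

A transmission code with stochastic encoder and disjoint decoding sets has pointwise leakage $\epsilon$ if it satisfies (1).

Condition (1) gives $I(M;Z^n)\le\epsilon$ for every distribution of the message $M$. It also bounds Eve's pairwise total variation distances by $\epsilon/2$. As $\epsilon\to0$, it therefore implies both secrecy criteria of [1].

**Definition 2.** The capacity $C_{PID}(W,V)$ is the supremum of all $R\geq 0$ for which RI codes with $\ln\ln N\ge nR$ exist for all large $n$, with $\lambda_1,\lambda_2,\epsilon\to0$. It is zero if there is no such $R$. The capacity $C_{PS}(W,V)$ is defined in the same way for transmission codes with $\ln N\ge nR$.

### A. The DTPWC

Given the input $x\in\mathcal X=[0,P_{\max}]$, the outputs are

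$$Y\sim\mathrm{Poisson}(\alpha_Bx+\lambda_B),\qquad Z\sim\mathrm{Poisson}(\alpha_Ex+\lambda_E).$$

A sequence $x^n\in\mathcal X^n$ is admissible if $\sum_tx_t\le nP_{\mathrm{avg}}$. The gains $\alpha_B,\alpha_E$, the dark currents $\lambda_B,\lambda_E$ and both power limits are positive and finite. We do not assume degradedness. The channel law analyzed in [1] has $\alpha_B=\alpha_E=1$, and in that case $C_S>0$ exactly when $\lambda_E>\lambda_B$.

**Theorem 3.** *For every DTPWC as above,*

$$C_{PID}(W,V)=\begin{cases}C(W)&\text{if }C_S(W,V)>0,\\ 0&\text{if }C_S(W,V)=0.\end{cases} \tag{2}$$

*If $C_S(W,V)>0$, every rate $R<C(W)$ is achieved with vanishing errors and $\epsilon\le e^{-cn}$, where $c>0$ depends on $R$ and the channel.*

The next theorem shows where the improvement stops.

**Theorem 4.** *Consider a DTPWC as above.*

1. *Put $\beta=\alpha_B/\alpha_E$ and $\Gamma=2(\beta\lambda_E-\lambda_B)^++2(\beta-1)^+(\alpha_EP_{\max}+\lambda_E)$. Every RI code with $N\ge2$ satisfies*
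$$\epsilon\ge2(1-\lambda_1-\lambda_2)\,e^{-n\Gamma}.$$
2. *Let $\alpha_B\le\alpha_E$. Every RI code with $N\ge2$ that uses only two input levels satisfies $1-\lambda_1\le e^{\epsilon}\lambda_2$, for all dark currents.*
3. *Let $\alpha_B=\alpha_E=1$ and $\lambda_E>\lambda_B$. Then $0<C_{PS}(W,V)<C_S(W,V)$. Moreover, $C_{PS}/C_S\to0$ as $\lambda_E\downarrow\lambda_B$ with the other parameters fixed.*

In particular, perfect secrecy is impossible. With unit gains, on-off keying cannot achieve vanishing pointwise leakage and vanishing errors, however noisy Eve's detector is.

### B. Finite Wiretap Channels

Now let all alphabets be finite, with no input constraint. We delete zero columns of $V$ and merge proportional ones. This affects neither (1) nor $C_S$. Define

$$\mathcal H=\Big\{h:\mathcal Z\to[0,\infty)\ :\ \sum_zh(z)V(z|x)=1\ \text{ for all }x\Big\},\qquad V_h(z|x)=h(z)V(z|x).$$

Each $V_h$ is a channel. For a distribution $q$ of full support on $\mathcal X$, define the quadratic form

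$$J_{q,V}(\mu)=\sum_{z:\,qV(z)>0}\frac{(\mu V(z))^2}{qV(z)},\qquad\mu\in\mathbb R^{\mathcal X}.$$

If $\mu_0$ has sum zero, then $J_{q,V}(\mu_0+tq)=J_{q,V}(\mu_0)+t^2$. By [15] and [16], respectively,

$$C_S(W,V)=0\iff V\text{ is less noisy than }W\iff J_{q,V}\ge J_{q,W}\text{ for all such }q. \tag{3}$$

**Theorem 5.** *Let $(W,V)$ be finite, and let $q$ range over distributions of full support.*

1. *If there is a $q$ for which no $h\in\mathcal H$ satisfies $J_{q,V_h}\ge J_{q,W}$, then $C_{PID}(W,V)=C(W)$.*
2. *If one $h\in\mathcal H$ satisfies $J_{q,V_h}\ge J_{q,W}$ for all $q$, then $C_{PID}(W,V)=0$.*

**Corollary 6.** *Let $V$ be finite and reduced as above.*

1. *Let $W$ be finite. Suppose that the columns of $V$ are linearly independent, or $|\mathcal X|=2$, or $|\mathcal Y|=2$. Then $C_{PID}(W,V)=C(W)$ if $C_S(W,V_h)>0$ for all $h\in\mathcal H$, and $C_{PID}(W,V)=0$ otherwise.*
2. *The dichotomy (2) holds for every finite $W$ if and only if the columns of $V$ are linearly independent.*

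The upper bound $C_{PID}\le C(W)$ holds even without secrecy. We take it from [1], [4] for the DTPC and from [3] for finite channels.

## III. Pointwise Secrecy

For a chain $U-X-(Y,Z)$ with finite $U$, let $p$ denote the joint law of $(U,Z)$ and its marginals. We assume $p(u)>0$ for all $u$, and write $P_u$ for the law of $X$ given $U=u$.

**Lemma 7 (Masking).** *Suppose that a bounded measurable function $f(u,x)$ satisfies*

$$\mathbb E[f(U,X)\mid U=u,Z=z]\ge\ln\frac{p(z|u)}{p(z)}\quad\text{whenever }p(u,z)>0, \tag{4}$$

$$\mathbb E[f(U,X)]<I(U;Y). \tag{5}$$

*Then there is $c>0$ such that, for all large $m$, there is a transmission code on $\mathcal X^m$ with $K=\lceil e^{cm}\rceil$ messages, pointwise leakage $e^{-cm}$ and maximal error $o(1)$. No average power constraint is imposed here.*

*Proof.* Let $F=\mathbb E f(U,X)$, which is nonnegative by (4). Choose $B\ge1$ with $|f|\le B$, and set

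$$\gamma=\frac{I(U;Y)-F}{3},\qquad s=\min\Big\{\frac1{2B},\frac{\gamma}{2B^2}\Big\},\qquad c=\frac{s\gamma}{16},$$

$$\Lambda=e^{m(F+\gamma)},\qquad L=\lceil e^{m(F+2\gamma)}\rceil,\qquad\tau=e^{-m\gamma/4}.$$

All input measures below are absolutely continuous with respect to $P_X^m$. We may therefore discard the outputs with $p(z)=0$. Write

$$P_{u^m}=\bigotimes_tP_{u_t},\qquad r(z^m|u^m)=\prod_t\frac{p(z_t|u_t)}{p(z_t)},$$

so that $P_{u^m}V^m(z^m)=p^m(z^m)\,r(z^m|u^m)$.

*Step 1: A mask for each codeword.* Define the positive input measure

$$\nu_{u^m}=\Lambda^{-s}e^{ms^2B^2}\bigotimes_{t=1}^m\big(1+sf(u_t,\cdot)\big)P_{u_t}.$$

For every $z^m$ with $r=r(z^m|u^m)>0$,

$$\begin{aligned}
\nu_{u^m}V^m(z^m)&=\Lambda^{-s}e^{ms^2B^2}p^m(z^m)\,r\prod_t\big(1+s\,\mathbb E[f\mid u_t,z_t]\big)\\
&\overset{(a)}\ge\Lambda^{-s}p^m(z^m)\,r\exp\Big(s\sum_t\mathbb E[f\mid u_t,z_t]\Big)\\
&\overset{(b)}\ge p^m(z^m)\,r\,(r/\Lambda)^s\\
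&\ge p^m(z^m)\,r\,\mathbf 1\{r>\Lambda\},
\end{aligned} \tag{6}$$

where $(a)$ uses $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, and $(b)$ uses (4). The final bound is trivial if $r=0$. For i.i.d. $U^m$, the expected mass is

$$\mathbb E\|\nu_{U^m}\|=\Lambda^{-s}e^{ms^2B^2}(1+sF)^m\le e^{-ms\gamma/2}=e^{-8cm}. \tag{7}$$

*Step 2: Covering uniformly over all outputs.* Draw independent i.i.d. codewords $U_{k\ell}\in\mathcal U^m$ for $k\le2K$ and $\ell\le L$. Put

$$G_k(z^m)=\frac1L\sum_\ell\min\{r(z^m|U_{k\ell}),\Lambda\},\qquad G(z^m)=\mathbb E\,G_k(z^m).$$

Each summand lies in $[0,\Lambda]$ and has mean at most $1$, hence variance at most $\Lambda$. Bernstein's inequality gives

$$\Pr\{|G_k(z^m)-G(z^m)|>\tau\}\le2e^{-L\tau^2/(3\Lambda)}\le2\exp(-e^{m\gamma/2}/3). \tag{8}$$

Since $\mathcal Z$ may be infinite, we pass to a net. The vectors $(p(z|u)/p(z))_u$ lie in $[0,\kappa]^{\mathcal U}$, where $\kappa=1/\min_up(u)$. Partition this cube into $e^{O(m)}$ cells of side at most $\tau/(m\kappa^{m-1})$, and select one output symbol from each occupied cell.

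Replacing each $z_t$ by its representative changes every $r(z^m|u^m)$ by at most $\tau$. It therefore changes $G_k$ and $G$ by at most $\tau$ each. There are $e^{O(m^2)}$ representative sequences. By (8) and the union bound, with probability tending to one,

$$|G_k(z^m)-G(z^m)|\le3\tau\quad\text{for all }k\text{ and all }z^m. \tag{9}$$

*Step 3: A common mask.* Define

$$\tilde Q_k=\frac1L\sum_\ell P_{U_{k\ell}},\qquad\nu=6\tau P_X^m+\frac1L\sum_{k,\ell}\nu_{U_{k\ell}}.$$

By (6), at every output,

$$p^mG_k\le\tilde Q_kV^m\le p^mG_k+\frac1L\sum_\ell\nu_{U_{k\ell}}V^m.$$

Together with (9), this gives

$$\tilde Q_kV^m\le\tilde Q_{k'}V^m+\nu V^m\quad\text{for all }k,k'. \tag{10}$$

By (7) and $\tau\le e^{-8cm}$, we have $\mathbb E\|\nu\|\le10e^{-7cm}$. Hence $\|\nu\|\le e^{-2cm}$ with probability tending to one.

The codebook has asymptotic rate $F+2\gamma+c<I(U;Y)$. By the random coding theorem for the channel from $U$ to $Y$, Bob decodes $(k,\ell)$ with expected average error $o(1)$. Fix a codebook that satisfies (10), has $\|\nu\|\le e^{-2cm}$, and has average error $o(1)$. Keep the $K$ messages with the smallest errors, and encode them by

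$$Q_k=\frac{\tilde Q_k+e^{cm}\nu}{1+e^{cm}\|\nu\|}.$$

The mask is used with probability at most $e^{-cm}$, so the maximal error remains $o(1)$. Finally, (10) gives

$$Q_kV^m\le Q_{k'}V^m+\frac{\nu V^m}{1+e^{cm}\|\nu\|}\le(1+e^{-cm})\,Q_{k'}V^m. \qquad\blacksquare$$

The concatenation of [5], [12] preserves pointwise secrecy, as we now check.

**Lemma 8.** *Let $(W,V)$ be a DTPWC or a finite wiretap channel. Suppose that Lemma 7 applies to $(W^k,V^k)$ for some fixed $k\ge1$. Then $C_{PS}>0$, and every identification rate $R<C(W)$ is achieved with vanishing errors and exponentially small pointwise leakage.*

*Proof.* Lemma 7 gives a code $\{Q''_a\}_{a\le K}$ of length $km$. For the DTPWC, append $\lceil kmP_{\max}/P_{\mathrm{avg}}\rceil$ zeros to make it admissible. The rate stays positive, so $C_{PS}>0$.

Fix $R<R'<C(W)$ and put $m=\lfloor\theta n\rfloor$. If $\theta>0$ is small, the remaining slots carry an admissible transmission code for $W$ with $M'\ge e^{nR'}$ codewords and maximal error $o(1)$.

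Take a maximal family of colorings $T_1,\dots,T_N:\{1,\dots,M'\}\to\{1,\dots,K\}$ in which any two agree on less than a fraction $1/K+1/n$ of the arguments. By Hoeffding's inequality, a uniformly random coloring violates this condition against a fixed one with probability at most $e^{-2M'/n^2}$. Maximality gives $N\ge e^{2M'/n^2}$, so $\ln\ln N\ge nR$ for large $n$.

To send $i$, Alice transmits a uniformly random index $b\le M'$ with the transmission code, followed by the color $T_i(b)$ with the secure code. To test $j$, Bob decodes both and accepts if the decoded color equals $T_j(\hat b)$. Both errors vanish.

Given $b$, Eve's first block has a law that does not depend on $i$, and it is independent of her second block. The second block satisfies (1) with $\epsilon=e^{-cm}$. Averaging over $b$ preserves this inequality. $\blacksquare$

For finite $\mathcal X$, let $\mathcal K(V)\subset\mathbb R^{\mathcal X}$ be the closed convex cone generated by the columns of $V$.

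**Lemma 9.**

1. *If $V$ is less noisy than $W$, then $C_S(W,V)=0$, and every RI code with $N\ge2$ has $\epsilon\ge(1-\lambda_1-\lambda_2)^2/2$.*
2. *Let $\mathcal X$ be finite, and let every column of a channel $V'$ lie in $\mathcal K(V)$. Then (1) for $V$ implies (1) for $V'$.*

*Proof.* 1) We use the standard tensorization argument [17]. Let $M$ be a finite message and $S_t=(Y^{t-1},Z_{t+1}^n)$. Given $S_t$, the chain $M-X_t-(Y_t,Z_t)$ has the original channel law. Thus $I(M;Y_t,S_t)\le I(M;Z_t,S_t)$. Chaining these inequalities gives $I(M;Y^n)\le I(M;Z^n)$, and Fano's inequality yields $C_S=0$.

If $M$ is uniform on two identities, Pinsker's inequality gives $I(M;Y^n)\ge(1-\lambda_1-\lambda_2)^2/2$, while (1) gives $I(M;Z^n)\le\epsilon$.

2) Condition (1) reads $\langle e^\epsilon Q_j-Q_i,\ v_{z_1}\otimes\dots\otimes v_{z_n}\rangle\ge0$. By multilinearity and continuity, it remains true when the factors are arbitrary elements of $\mathcal K(V)$. $\blacksquare$

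## IV. Proof of Theorem 3

Condition (4) forces $\mathbb Ef\ge I(U;Z)$. We show that for a Poisson eavesdropper this value can be approached, provided that the input is spread over an interval. Put $A=P_{\max}$ and $\xi(x)=\alpha_Ex+\lambda_E$.

**Lemma 10.** *Let $X\sim P$, where $P$ is a distribution on $[0,A]$ that is at least a positive multiple of Lebesgue measure. Let $g:\mathbb N_0\to\mathbb R$ be bounded above, with $\mathbb E|g(Z)|<\infty$. For every $\eta>0$ there is $\varphi\in C[0,A]$ such that*

$$\mathbb E[\varphi(X)\mid Z=z]\ge g(z)\ \text{ for all }z,\qquad\mathbb E\varphi(X)\le\mathbb Eg(Z)+3\eta.$$

*Proof.* Let $\Pi\varphi(z)=\mathbb E[\varphi(X)\mid Z=z]$ and $p(z)=PV(z)>0$. For $0<a<A$,

$$\Pr\{X\le A-a\mid Z=z\}\le\frac{e^{\xi(A)}}{P([A-a/2,A])}\left(\frac{\xi(A-a)}{\xi(A-a/2)}\right)^z\longrightarrow0.$$

Hence $\Pi\varphi(z)\to\varphi(A)$ as $z\to\infty$. So $\Pi$ maps $C[0,A]$ into the space of convergent sequences with the supremum norm. We claim that its range is dense.

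Every continuous functional on this space has the form $y\mapsto\sum_za_zy_z+a_\infty\lim_zy_z$ with $\sum_z|a_z|<\infty$. Suppose that such a functional vanishes on the range of $\Pi$. Since

$$\int\sum_z\frac{|a_z|\,v_z}{p(z)}\,dP=\sum_z|a_z|<\infty,$$

the series $\psi=\sum_za_zv_z/p(z)$ converges absolutely $P$-almost everywhere and in $L^1(P)$. The assumption then says that the measure $\psi P+a_\infty\delta_A$ is zero. Consequently,

$$\sum_z\frac{a_z}{z!\,p(z)}\,\xi(x)^z=0$$

for Lebesgue-almost every $x\in(0,A)$, with absolute convergence. This power series has radius of convergence at least $\xi(A)$ and vanishes on a dense subset of $(\xi(0),\xi(A))$. All $a_z$ are therefore zero, and then so is $a_\infty$. The Hahn–Banach theorem gives the claim.

Now let $\tilde g(z)=g(z)$ for $z\le z_0$ and $\tilde g(z)=\sup g$ for $z>z_0$. Choose $z_0$ so that $\mathbb E\tilde g(Z)\le\mathbb Eg(Z)+\eta$. By density, there is $\varphi_0$ with $\|\Pi\varphi_0-\tilde g\|_\infty\le\eta$. The function $\varphi=\varphi_0+\eta$ has both required properties. $\blacksquare$

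We now prove the theorem. If $V$ is less noisy than $W$ on $[0,A]$, Lemma 9 gives $C_S=C_{PID}=0$.

Otherwise, some finite $U$ satisfies $I(U;Y)>I(U;Z)$. Mix each $P_u$ with a small multiple of the uniform distribution on $[0,A]$. Because $U$ is finite, mutual information is continuous in total variation, so the strict inequality persists.

For each $u$, apply Lemma 10 to $P_u$ and $g_u(z)=\ln(p(z|u)/p(z))$. This function is bounded above by $\ln(1/p(u))$, and its mean given $U=u$ is a finite divergence. Let $f(u,\cdot)$ be the resulting function. Then (4) holds, and

$$\mathbb Ef(U,X)\le I(U;Z)+3\eta<I(U;Y)$$

for small $\eta$. Lemma 8 gives $C_S\ge C_{PS}>0$ and achieves every $R<C(W)$ with exponentially small leakage. Together with $C_{PID}\le C(W)$, the two cases prove Theorem 3. $\blacksquare$

## V. Proof of Theorem 4

*Part 1.* Put $b=\lambda_B-\beta\lambda_E$ and define a signed kernel $\Theta$ by

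$$\sum_y\Theta(y|z)\,t^y=(1-\beta+\beta t)^z\,e^{b(t-1)}.$$

The sum of the absolute values of the coefficients is submultiplicative, so

$$\omega(z):=\sum_y|\Theta(y|z)|\le\big(1+2(\beta-1)^+\big)^z\,e^{2(-b)^+}.$$

The Poisson generating function then gives $\sum_zV(z|x)\omega(z)\le e^{\Gamma}$ for all $x\in[0,A]$. It also gives

$$\sum_zV(z|x)(1-\beta+\beta t)^ze^{b(t-1)}=e^{(\alpha_Bx+\lambda_B)(t-1)}.$$

Thus $W=V\Theta$, with absolute convergence. For two identities we obtain

$$\begin{aligned}
2(1-\lambda_1-\lambda_2)&\le\|Q_1W^n-Q_2W^n\|\\
&\le\sum_{z^n}|Q_1V^n(z^n)-Q_2V^n(z^n)|\prod_t\omega(z_t)\\
&\overset{(a)}\le\frac\epsilon2\sum_{z^n}(Q_1+Q_2)V^n(z^n)\prod_t\omega(z_t)\le\epsilon\,e^{n\Gamma},
\end{aligned}$$

where $(a)$ follows from (1) and $\tanh(\epsilon/2)\le\epsilon/2$.

*Part 2.* Restrict the input to two levels $x_0<x_1$, and put $\Delta=x_1-x_0$. The ratio

$$\frac{V(z|x_1)}{V(z|x_0)}=e^{-\alpha_E\Delta}\left(\frac{\xi(x_1)}{\xi(x_0)}\right)^z$$

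equals $e^{-\alpha_E\Delta}$ at $z=0$ and increases to infinity. Therefore

$$\mathcal K(V)=\{(a_0,a_1):\ a_0\ge0,\ a_1\ge e^{-\alpha_E\Delta}a_0\},$$

which does not depend on $\lambda_E$. If $\alpha_B\le\alpha_E$, every column of $W$ lies in this cone. By Lemma 9, condition (1) also holds for Bob's channel. Summing it over $\mathcal D_i$ gives $1-\lambda_1\le e^\epsilon\lambda_2$.

*Part 3.* Let $V_\lambda$ be the DTPC with unit gain and dark current $\lambda$. Denote its output by $Y_\lambda$, and put $\phi_X(\lambda)=I(X;Y_\lambda)$. For $\lambda\ge\lambda_B$, the secrecy capacity against $V_\lambda$ is [14]

$$C_S(\lambda)=\sup_X\,[\phi_X(\lambda_B)-\phi_X(\lambda)],$$

where $0\le X\le A$ and $\mathbb EX\le P_{\mathrm{avg}}$.

Fix $0<t\le\lambda_E-\lambda_B$ and let $\lambda=\lambda_E-t$. Consider a transmission code with uniform message $M$ and pointwise leakage $\epsilon$ against $V=V_{\lambda_E}$. Then

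$$\begin{aligned}
I(M;Y_\lambda^n)&\le\max_kD(Q_kV_\lambda^n\|Q_1V^n)\\
&\overset{(a)}\le\epsilon+\max_kD(Q_kV_\lambda^n\|Q_kV^n)\overset{(b)}\le\epsilon+\frac{nt^2}{\lambda_E},
\end{aligned}$$

where $(a)$ uses (1), and $(b)$ uses data processing and $D(\mathrm{Poisson}(a)\|\mathrm{Poisson}(a'))\le(a-a')^2/a'$.

The converse argument for degraded channels [18], [14] gives $I(M;Y^n)-I(M;Y_\lambda^n)\le nC_S(\lambda)$. By Fano's inequality,

$$C_{PS}\le C_S(\lambda_E-t)+t^2/\lambda_E. \tag{11}$$

It remains to show that the first term decreases linearly in $t$. For bounded $X\ge0$ and $\lambda>0$, Guo, Shamai and Verdú [19] proved

$$-\phi_X'(\lambda)=\mathbb E[\ln(\hat X+\lambda)-\ln(X+\lambda)],\qquad\hat X=\mathbb E[X\mid Y_\lambda].$$

Let $\lambda\in[\lambda_B,\lambda_E]$. The event $Y_\lambda=0$ has probability at least $e^{-A-\lambda_E}$ for every input, and $\hat X$ is constant on it. Hence

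$$e^{-A-\lambda_E}\operatorname{Var}X\le\mathbb E(X-\hat X)^2\le\operatorname{Var}X.$$

A second-order Taylor expansion of the logarithm at $\hat X+\lambda$ gives

$$c_1\operatorname{Var}X\le-\phi_X'(\lambda)\le c_2\operatorname{Var}X,\qquad c_1=\frac{e^{-A-\lambda_E}}{2(A+\lambda_E)^2},\quad c_2=\frac1{2\lambda_B^2}. \tag{12}$$

In particular $C_S>0$, so $C_{PS}>0$ by Section IV. With $c_3=c_1/(c_2(\lambda_E-\lambda_B))$, integration of (12) yields

$$\phi_X(\lambda_E-t)-\phi_X(\lambda_E)\ge c_3t\,[\phi_X(\lambda_B)-\phi_X(\lambda_E)].$$

Thus $C_S(\lambda_E-t)\le(1-c_3t)C_S$, and (11) gives $C_{PS}<C_S$ for small $t$.

Finally, the choice $t=\lambda_E-\lambda_B$ in (11) gives $C_{PS}\le(\lambda_E-\lambda_B)^2/\lambda_E$. By (12), $C_S\ge c_1(\lambda_E-\lambda_B)\operatorname{Var}X$ for any fixed nonconstant $X$ that meets the constraints. The ratio therefore tends to zero. $\blacksquare$

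## VI. Proofs of Theorem 5 and Corollary 6

### A. Proof of Theorem 5

For part 2, the columns of $V_h$ lie in $\mathcal K(V)$, and $V_h$ is less noisy than $W$ by (3). The two parts of Lemma 9 give $C_{PID}=0$.

For part 1, we construct a function satisfying (4) and (5) on an extension of the channel.

*Step 1: Duality.* Identify quadratic forms with symmetric matrices, and let $b_z=v_z/qV(z)$. Then

$$J_{q,V_h}=\sum_zh(z)\,qV(z)\,b_zb_z^{\mathsf T}$$

is linear in $h$. The compact convex set $\{J_{q,V_h}-J_{q,W}:h\in\mathcal H\}$ does not meet the positive semidefinite cone. Strict separation gives a positive semidefinite matrix $S$ with

$$0\le\sigma_0:=\max_{h\in\mathcal H}\operatorname{tr}(SJ_{q,V_h})<\operatorname{tr}(SJ_{q,W})=:\sigma_1.$$

By linear programming duality, there is $\rho\in\mathbb R^{\mathcal X}$ such that

$$\sum_x\rho(x)=\sigma_0,\qquad\langle\rho,b_z\rangle\ge b_z^{\mathsf T}Sb_z\ \text{ for all }z. \tag{13}$$

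*Step 2: A random tensor.* Let $\mu\in\mathbb R^{\mathcal X^k}$ be centered Gaussian with covariance $S^{\otimes k}$. Write $J=J_{q^k,W^k}=J_{q,W}^{\otimes k}$, so that $\mathbb EJ(\mu)=\sigma_1^k$.

For $b_{z^k}=\bigotimes_tb_{z_t}$, the variable $\langle\mu,b_{z^k}\rangle$ has variance $\prod_tb_{z_t}^{\mathsf T}Sb_{z_t}$. Let $\Xi$ be the largest square of these variables after normalization to unit variance. Those of variance zero vanish almost surely and contribute $0$. Since $\mathbb Ee^{G^2/4}=\sqrt2$ for a standard normal $G$, Jensen's inequality gives

$$\mathbb E\,\Xi\le4\ln(\sqrt2\,|\mathcal Z|^k).$$

For large $k$, some realization therefore has $J(\mu)>\Xi\sigma_0^k$. With $\rho'=\Xi\rho^{\otimes k}$, (13) gives

$$\langle\mu,b_{z^k}\rangle^2\le\langle\rho',b_{z^k}\rangle\ \text{ for all }z^k,\qquad\sum\rho'<J(\mu). \tag{14}$$

Let $t=\sum\mu$. Replacing $(\mu,\rho')$ by $(\mu-tq^k,\ \rho'-2t\mu+t^2q^k)$ preserves (14), because $\langle q^k,b_{z^k}\rangle=1$ and both sides of the last inequality decrease by $t^2$. We may thus assume $\sum\mu=0$.

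*Step 3: The function $f$.* Choose $\eta>0$ with $(1+\eta)\sum\rho'<J(\mu)$. Let $U$ be uniform on $\{\pm1\}$. For small $a>0$, set

$$P_u=q^k+ua\mu,\qquad f(u,\cdot)=\frac{ua\mu+\frac{1+\eta}2a^2\rho'}{P_u}.$$

Write $\vartheta=ua\langle\mu,b_{z^k}\rangle$, so that $p(z^k|u)/p(z^k)=1+\vartheta$. By (14), for small $a$,

$$\mathbb E[f\mid u,z^k]\ge\frac{\vartheta+\frac{1+\eta}2\vartheta^2}{1+\vartheta}\ge\ln(1+\vartheta).$$

This is (4). Moreover,

$$\mathbb Ef=\frac{1+\eta}2a^2\sum\rho',\qquad I(U;Y^k)=\frac{a^2}2J(\mu)+O(a^4),$$

so (5) holds for small $a$. Lemma 8 completes the proof. $\blacksquare$

### B. Proof of Corollary 6

*Part 1.* Suppose that for every $q$ some $h\in\mathcal H$ satisfies $J_{q,V_h}\ge J_{q,W}$. By Theorem 5 and (3), it suffices to find one $h$ that works for all $q$.

*Independent columns.* Here $\mathcal H=\{1\}$, so there is nothing to prove.

*Binary input.* We may assume that $V$ has at least two columns. The two with extreme likelihood ratios generate $\mathcal K(V)$, which contains the all-one vector in its interior. Hence some $h^*\in\mathcal H$ is positive exactly on these two columns.

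Expand the columns of any $V_h$ in the two nonzero columns of $V_{h^*}$. The coefficients are nonnegative. They form a stochastic matrix, because the expansion of the all-one vector is unique. Thus every $V_h$ is a degraded version of $V_{h^*}$, and $h^*$ works for all $q$.

*Binary legitimate output.* Let $w=W(1|\cdot)$. We may assume that both columns of $W$ are nonzero. For a given $q$ and its $h$,

$$\langle\mu,w\rangle^2\le\langle q,w\rangle\,J_{q,V_h}(\mu)\quad\text{for all }\mu.$$

Write $V_h\psi(x)=\sum_zV_h(z|x)\psi(z)$. The Riesz representation theorem in $L^2(qV_h)$ gives a function $\psi$ with

$$V_h\psi=w,\qquad\langle q,V_h\psi^2\rangle\le\langle q,w\rangle. \tag{15}$$

Let $\mathcal C$ be the set of vectors that are coordinatewise at least $V_h\psi^2$ for some $h\in\mathcal H$ and some $\psi$ with $V_h\psi=w$. In the variables $h$ and $\chi=h\psi$, the constraint is linear and $V_h\psi^2=V(\chi^2/h)$. The function $\chi^2/h$ is convex and lower semicontinuous, with $0/0=0$. Also, $\mathcal H$ is compact, and $\chi$ is bounded when $V(\chi^2/h)$ is. Hence $\mathcal C$ is convex and closed.

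If $w\notin\mathcal C$, separation gives a distribution $q$ with $\langle q,w\rangle<\inf_{v\in\mathcal C}\langle q,v\rangle$. Since $\mathcal C$ lies in the nonnegative orthant, we can perturb $q$ to have full support. This contradicts (15).

So one pair $(h,\psi)$ satisfies $V_h\psi=w$ and $V_h\psi^2\le w$. For any $q$, put $\bar w=\langle q,w\rangle$. The variance of $\psi$ under $qV_h$ is at most $\bar w(1-\bar w)$. For $\mu$ of sum zero, the Cauchy–Schwarz inequality then gives

$$J_{q,W}(\mu)=\frac{\langle\mu,w\rangle^2}{\bar w(1-\bar w)}\le J_{q,V_h}(\mu).$$

Adding a multiple of $q$ to $\mu$ changes both sides equally, so this $h$ works for all $q$.

*Part 2.* If the columns are independent, then $\mathcal H=\{1\}$ and part 1 gives (2).

Otherwise, choose $g\ne0$ with $|g|\le1$ and $\sum_zg(z)v_z=0$. The channels $W_\pm=V_{1\pm g}$ have $C_{PID}(W_\pm,V)=0$ by Theorem 5. Suppose that both also have zero secrecy capacity. Then $J_{q,W_\pm}\le J_{q,V}$ by (3). These two forms average to $J_{q,V}$, so equality holds. Evaluating at the all-one vector $\mathbf 1$ and using homogeneity in $q$, we get

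$$\sum_zg(z)\frac{\langle\mathbf 1,v_z\rangle^2}{\langle q,v_z\rangle}=0\quad\text{for all positive }q.$$

No two columns are proportional, so the rational functions $1/\langle q,v_z\rangle$ have distinct polar hyperplanes and are linearly independent. This forces $g=0$, a contradiction. One of $W_\pm$ therefore has $C_S>0$ and $C_{PID}=0$, which violates (2). $\blacksquare$

## VII. Conclusions

For the memoryless DTPWC with positive gains and dark currents, under peak and average power constraints, the secrecy guarantee of [1] can be extended to every single observation without loss of identification rate. The leakage can be exponentially small, and this order is optimal. In the unit-gain model of [1] with $\lambda_E>\lambda_B$, the improvement requires more than two input levels, and the same requirement strictly lowers the transmission capacity. For finite alphabets, the classical dichotomy survives for all main channels exactly when the eavesdropper's reduced transition matrix has independent columns.

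We have not determined the best leakage exponent or the value of $C_{PS}$. For finite channels outside the three classes of Corollary 6, the two conditions of Theorem 5 differ in the order of the quantifiers over $q$ and $h$, and the exact criterion remains open.
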